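# Elementary Proofs of Uniqueness in Candecomp/Parafac and Indscal with Random Components and One Mode of Full Column Rank

Claude

*Autonomous unpublished manuscript*

Consider a Candecomp/Parafac decomposition of an $I\times J\times K$ array into $R$ components, where two component matrices are drawn from a continuous distribution and the third has full column rank. For $R(R-1)/2\le I(I-1)J(J-1)/4$, the main theorem of Stegeman, Ten Berge, and De Lathauwer (2006) makes two almost sure assertions: the decomposition is essentially unique, and a matrix $\mathbf U$ of products of minors has full column rank. We prove the uniqueness assertion in full, from one matrix identity and a count of parameters, and we do the same for Indscal. We prove the rank assertion only in part. Our range includes $R\le(1-7/\sqrt{\min(I,J)})\,IJ/\sqrt2$, which is asymptotically the whole range when both $I$ and $J$ grow. We also show that the published argument for the rank assertion is incomplete.

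Key words: Candecomp, Parafac, Indscal, uniqueness, compound matrices.

## 1. Introduction

The Candecomp/Parafac (CP) model of Carroll and Chang (1970) and Harshman (1970) describes a real $I\times J\times K$ array by component matrices $\mathbf A$ $(I\times R)$, $\mathbf B$ $(J\times R)$, and $\mathbf C$ $(K\times R)$. Uniqueness concerns only the fitted part of the array, whose slices are

$$\mathbf X_k=\sum_{r=1}^R c_{kr}\,\mathbf a_r\mathbf b_r^T,\qquad k=1,\dots,K. \tag{1}$$

A solution is *essentially unique* if every solution with $R$ components and the same slices arises from it by jointly permuting and rescaling columns. Indscal is the model with $\mathbf B=\mathbf A$. We take $R\ge2$ throughout, since a single nonzero outer product determines its factors up to scale.

The classical sufficient condition is $k_A+k_B+k_C\ge 2R+2$ (Kruskal, 1977). Here $k_A$ is the largest $k$ such that any $k$ columns of $\mathbf A$ are linearly independent. When $\mathbf C$ has full column rank, Jiang and Sidiropoulos (2004) and De Lathauwer (2006) found a weaker condition. Let $\mathbf x\wedge\mathbf y$ be the vector with elements $x_iy_j-x_jy_i$, $i<j$, and let $\otimes$ be the Kronecker product. Their condition is full column rank of the matrix $\mathbf U$ with columns

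$$(\mathbf a_g\wedge\mathbf a_h)\otimes(\mathbf b_g\wedge\mathbf b_h),\qquad 1\le g<h\le R. \tag{2}$$

Stegeman, Ten Berge, and De Lathauwer (2006) studied this matrix under three assumptions:

(A1) the distribution of $(\mathbf A,\mathbf B)$ has the same null sets as Lebesgue measure;

(A2) the columns of $\mathbf C$ are linearly independent;

(A3) $R(R-1)/2\le I(I-1)J(J-1)/4$.

Their Theorem 1 has two parts. The *rank assertion* says that $\mathbf U$ has full column rank with probability 1 under (A1) and (A3). The *uniqueness assertion*, which they deduce from it, says that the solution is essentially unique with probability 1 under (A1)–(A3). They conjectured the corresponding statements for Indscal, assuming:

(B1) the distribution of $\mathbf A$ has the same null sets as Lebesgue measure;

(B2) $\mathbf B=\mathbf A$, and the columns of $\mathbf C$ are linearly independent;

(B3) $R(R-1)/2\le n(n+1)/2-\binom I4$, where $n=I(I-1)/2$.

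Uniqueness is known by other routes, for $R\le(I-1)(J-1)$ in CP and $R\le I(I-1)/2$ in Indscal. See Domanov and De Lathauwer (2015, Corollary 1.7 and Proposition 1.11), who extend work of Strassen (1983) and Chiantini and Ottaviani (2012). These proofs use algebraic geometry.

For the rank assertion we know of no complete proof. Johnston, Lovitz, and Vijayaraghavan (2023, Appendix A) refuted a lemma on which the proof of De Lathauwer (2006) rests, and they established the range $R\le(I-1)(J-1)/4$. Dastidar, Weicht, and Wein (2025) reached $R\le(I-1)(J-2)/2$. They posed as an open problem the improvement of the constant $1/2$ to $1/\sqrt2$, which is the constant implicit in (A3). The proof of Stegeman et al. (2006) also has a gap, as we explain in Section 5.

Section 2 proves the uniqueness assertion at full strength, using neither $\mathbf U$ nor algebraic geometry. Section 4 does the same for Indscal under (B1)–(B3). The bounds and the idea of counting parameters are those of Domanov and De Lathauwer (2015). Our simplification is to solve for one block of a component matrix, after which the count is immediate.

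**We do not prove the rank assertion on the whole range (A3).** Section 3 proves it, under (A1), on a range that contains that of Dastidar et al. (2025) and attains the constant $1/\sqrt2$ as $\min(I,J)\to\infty$. To our knowledge, this constant had not been proved before.

Below, $\mathbf e_i$ is the $i$th column of an identity matrix, and "unit vector" means a vector of this kind. We use two standard facts. The first holds because a nonzero polynomial, here $\det(\mathbf W^T\mathbf W)$, vanishes only on a null set. For the second, see Lee (2013, Chapter 6).

**Lemma 1.**
(i) *If a matrix $\mathbf W$ depends polynomially on $\mathbf z\in\mathbb R^N$ and has full column rank for one $\mathbf z$, then it has full column rank for almost all $\mathbf z$.*

(ii) *The image of a manifold of dimension less than $N$ under a smooth map into $\mathbb R^N$ has Lebesgue measure zero.*

## 2. Almost Sure Uniqueness of the CP Solution

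The first two modes play the same role, and (A3) forces $I,J\ge2$. We may therefore assume $I\ge J\ge2$ in this section.

**Theorem 1.** *Under* (A1) *and* (A2), *the CP solution is essentially unique with probability 1 whenever*

$$R\le\max\{I,\ (I-1)(J-1)\}. \tag{3}$$

*In particular, this holds under* (A1)–(A3).

We start from a criterion of Jiang and Sidiropoulos (2004), whose proof we include.

**Lemma 2.** *A solution is essentially unique if $\mathbf C$ has full column rank and*

$$\operatorname{rank}\big(\mathbf A\operatorname{diag}(\mathbf d)\mathbf B^T\big)\ge2\quad\text{for every }\mathbf d\text{ with at least two nonzero elements.} \tag{4}$$

*Proof.* By (4), the matrices $\mathbf a_r\mathbf b_r^T$ are nonzero and linearly independent, and their multiples are the only rank-1 matrices in their span. Since $\mathbf C$ has full column rank, the slices (1) span this same $R$-dimensional space. The $R$ matrices $\bar{\mathbf a}_r\bar{\mathbf b}_r^T$ of any other solution must then be a basis of it. Hence they are the $\mathbf a_r\mathbf b_r^T$, up to order and scale. Linear independence now determines the coefficients in (1). □

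*Proof of Theorem 1.* With probability 1, we have $k_A=\min(I,R)$ and $k_B\ge2$. Suppose that such a pair violates (4). Then

$$\mathbf A\operatorname{diag}(\mathbf d)\mathbf B^T=\mathbf x\mathbf y^T, \tag{5}$$

where $\|\mathbf x\|=1$, the vector $\mathbf y$ may be zero, and $\mathbf d$ has $w\ge2$ nonzero elements.

If $w\le I$, the $w$ columns of $\mathbf A$ involved are independent. The left-hand side of (5) then has the rank of the corresponding columns of $\mathbf B$, which is at least 2. Hence $w>I$, and (3) gives $R\le(I-1)(J-1)$.

There are finitely many orderings of the components, so it suffices to treat the case where $d_1,\dots,d_I$ are nonzero. Rescale $\mathbf d$ and $\mathbf y$ so that $d_1=1$. Write $\mathbf A=[\mathbf A_1\ \mathbf A_2]$ and $\mathbf B=[\mathbf B_1\ \mathbf B_2]$, splitting after column $I$, and let $\mathbf D_1,\mathbf D_2$ be the matching blocks of $\operatorname{diag}(\mathbf d)$. Then (5) becomes

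$$\mathbf B_1^T=\mathbf D_1^{-1}\mathbf A_1^{-1}\big(\mathbf x\mathbf y^T-\mathbf A_2\mathbf D_2\mathbf B_2^T\big). \tag{6}$$

Thus $(\mathbf A,\mathbf B)$ is a smooth function of $(\mathbf A,\mathbf B_2,\mathbf x,\mathbf y,\mathbf d)$. The $IJ$ elements of $\mathbf B_1$ have been replaced by

$$(I-1)+J+(R-1)\le IJ-1$$

parameters. By Lemma 1(ii), these pairs $(\mathbf A,\mathbf B)$ form a null set, and Lemma 2 gives uniqueness.

It remains to check that (A3) implies (3). For $J=2$, (A3) says $R\le I$. For $J\ge3$, put $q=(I-1)(J-1)$, so that (A3) reads $2R(R-1)\le qIJ$. If $R\ge q+1$, then $2(q+1)\le IJ$. This is equivalent to $(I-2)(J-2)\le0$, which is false. □

## 3. Almost Sure Full Column Rank of U

Condition (A3) says that $\mathbf U$ has at least as many rows as columns, so it is necessary for full column rank. It implies $R<IJ/\sqrt2$. Indeed, $R\ge IJ/\sqrt2$ gives $R\ge I$, and then $R(R-1)\ge R^2(1-1/I)\ge I(I-1)J^2/2$, contrary to (A3). The constant $1/\sqrt2$ in (9) below is therefore the best possible.

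**Theorem 2.** *Let $I,J\ge2$ and $M=\min(I,J)$. Under* (A1), *the matrix $\mathbf U$ has full column rank with probability 1 if*

$$R\le 1+(I-1)\lfloor J/2\rfloor, \tag{7}$$

*or if, for some even $p$ with $2\le p\le M/2$,*

$$R\le p\,\lfloor p/\sqrt2\rfloor\,\big(\lfloor I/p\rfloor-1\big)\big(\lfloor J/p\rfloor-1\big). \tag{8}$$

*In particular, this holds if*

$$R\le\Big(1-\frac7{\sqrt M}\Big)\frac{IJ}{\sqrt2}. \tag{9}$$

By symmetry, $I$ and $J$ may be exchanged in (7). For $M=2$, this covers the whole range (A3).

By Lemma 1(i), one pair $(\mathbf A,\mathbf B)$ with $\mathbf U$ of full column rank is enough. Removing a component only removes columns of $\mathbf U$, so we may assume equality in (7) or (8). Note that (2) is symmetric in $g$ and $h$.

We make $\mathbf U$ block triangular by giving each group of components its own coordinates, together with spare coordinates shared by all groups. This device comes from Dastidar et al. (2025), whose setting is more general in that it also allows generating matrices of higher rank.

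*Proof under* (7). Let $q=\lfloor J/2\rfloor$, and divide the first $R-1$ components into groups $G_1,\dots,G_{I-1}$ of size $q$. Take $\mathbf a_g=\mathbf e_i+g\,\mathbf e_I$ for $g\in G_i$, take $\mathbf a_R=\mathbf e_I$, and choose $\mathbf B$ with $k_B=\min(J,R)$. Recall that the products $\mathbf b_g\wedge\mathbf b_h$, $g<h$, of linearly independent vectors are linearly independent.

Consider a vanishing linear combination of the columns of $\mathbf U$. For $i<j<I$, the rows of $\mathbf U$ built on rows $i,j$ of $\mathbf A$ involve only the columns with $g\in G_i$ and $h\in G_j$. There these columns equal $\mathbf b_g\wedge\mathbf b_h$. They are independent because $2q\le J$, so their coefficients are zero.

Each remaining column has $g,h\in G_i\cup\{R\}$ for exactly one $i$. Among the remaining columns, only those with this $i$ appear in the rows built on rows $i,I$ of $\mathbf A$. There they are nonzero multiples of $\mathbf b_g\wedge\mathbf b_h$. Since $q+1\le J$, their coefficients are zero as well. □

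The constant $1/\sqrt2$ comes from the next lemma. It is a version, for spaces spanned by rank-1 matrices, of the four-cycle case of a theorem of He, Li, Sun, and Zhang (2019) on the quantum Lovász local lemma. We adapt their idea of splitting one factor and treating each part by a separate example.

**Lemma 3.** *Let $p$ be even and $s=\lfloor p/\sqrt2\rfloor$. Let $P,P',Q,Q'$ be disjoint sets of $ps$ indices each, and attach to every index $g$ a pair $(\mathbf u_g,\mathbf v_g)$ of vectors in $\mathbb R^p$. For almost all choices of these pairs, the vectors*

$$\begin{aligned}&\mathbf u_g\otimes\mathbf u_h\otimes\mathbf v_g\otimes\mathbf v_h&&(g\in P,\ h\in P'),\\ &\mathbf u_g\otimes\mathbf u_h\otimes\mathbf v_h\otimes\mathbf v_g&&(g\in Q,\ h\in Q')\end{aligned} \tag{10}$$

*together form a linearly independent set.*

*Proof.* One example suffices. Put $t=2s-p$, so that $0\le t\le p$. Give $P$ the pairs $(\mathbf e_i,\mathbf e_k)$ with $i\le p/2$ or $k\le t$. Give $Q$ the pairs $(\mathbf e_i,\mathbf e_l)$ with $i>p/2$ or $l\le t$. Each list has $p(p+t)/2=ps$ members.

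Vectors (10) with different first factors $\mathbf e_i$ have disjoint supports, so each $i$ can be treated separately. For every $i\le p/2$, we need independence of the same system:

$$\mathbf u_h\otimes\mathbf e_k\otimes\mathbf v_h\quad(h\in P',\ k\le p),\qquad \mathbf u_h\otimes\mathbf v_h\otimes\mathbf e_l\quad(h\in Q',\ l\le t). \tag{11}$$

For an example, give $Q'$ the $ps$ pairs $(\mathbf e_j,\mathbf e_k)$ with $j\le s$. Give $P'$ any $ps$ distinct pairs $(\mathbf e_j,\mathbf e_l)$ with $j>s$ or $l>t$. There are enough of these, because

$$p^2-st=ps+(p^2-2s^2)\ge ps.$$

The vectors (11) are now distinct unit vectors. By Lemma 1(i), system (11) is independent for almost all choices of the pairs in $P'$ and $Q'$.

For $i>p/2$, the system is (11) with $P'$ and $Q'$ exchanged and the last two factors exchanged. It too is independent for almost all choices. Hence some choice makes both systems independent. □

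*Proof of Theorem 2 under* (8). Let $s=\lfloor p/\sqrt2\rfloor$, $m=\lfloor I/p\rfloor-1$, and $n=\lfloor J/p\rfloor-1$. Cut each $\mathbf a_g$ into segments $\mathbf a_g^1,\dots,\mathbf a_g^m,\mathbf a_g^*$ of length $p$, and each $\mathbf b_g$ into segments $\mathbf b_g^1,\dots,\mathbf b_g^n,\mathbf b_g^*$. Set any leftover elements to zero.

Divide the components into $mn$ groups $G_{ik}$ of size $ps$. For $g\in G_{ik}$, let the segments $\mathbf a_g^i,\mathbf a_g^*,\mathbf b_g^k,\mathbf b_g^*$ be free, and set all others to zero. A column of $\mathbf U$ with $g\in G_{ik}$ and $h\in G_{jl}$ is said to have *type* $(S,T)=(\{i,j\},\{k,l\})$.

To each type we assign a block of rows. Put $(\alpha,\beta)=(i,j)$ if $S=\{i,j\}$ with $i<j$, and $(\alpha,\beta)=(i,*)$ if $S=\{i\}$. Define $(\gamma,\delta)$ from $T$ in the same way. The block consists of the $p^4$ rows in which an arbitrary column $(g,h)$ reads

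$$\big(\mathbf a_g^\alpha\otimes\mathbf a_h^\beta-\mathbf a_h^\alpha\otimes\mathbf a_g^\beta\big)\otimes\big(\mathbf b_g^\gamma\otimes\mathbf b_h^\delta-\mathbf b_h^\gamma\otimes\mathbf b_g^\delta\big). \tag{12}$$

For a column of type $(S',T')$, this is zero unless $S\subseteq S'$ and $T\subseteq T'$. Ordering the types by $|S|+|T|$ therefore gives a block triangular submatrix containing all columns of $\mathbf U$. It suffices that all its diagonal blocks have full column rank.

There are finitely many blocks, so Lemma 1(i) lets us check each one at its own values of the free segments. There are three cases.

- *$S=\{i,j\}$ and $T=\{k,l\}$, with $i<j$ and $k<l$.* Up to sign, the columns (12) are the vectors (10) with $P=G_{ik}$, $P'=G_{jl}$, $Q=G_{il}$, and $Q'=G_{jk}$. Lemma 3 applies.

- *$S=\{i\}$ and $T=\{k,l\}$, with $k<l$.* Here $g\in G_{ik}$ and $h\in G_{il}$. Set $\mathbf a_g^*=\mathbf 0$ on $G_{ik}$, so that (12) becomes $\mathbf a_g^i\otimes\mathbf a_h^*\otimes\mathbf b_g^k\otimes\mathbf b_h^l$. Since $ps\le p^2$, we can take the $(\mathbf a_g^i,\mathbf b_g^k)$ to be distinct pairs of unit vectors, and likewise the $(\mathbf a_h^*,\mathbf b_h^l)$. The columns are then distinct unit vectors. The case $|S|=2$, $|T|=1$ is symmetric.

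- *$S=\{i\}$ and $T=\{k\}$.* Here $g<h$ both lie in $G_{ik}$. Take the $(\mathbf a_g^i,\mathbf b_g^k)$ to be distinct pairs of unit vectors, and put $\mathbf a_g^*=z^g\mathbf a_g^i$ and $\mathbf b_g^*=z^g\mathbf b_g^k$. After division by $z^{2h}$, column (12) tends to $\mathbf a_g^i\otimes\mathbf a_h^i\otimes\mathbf b_g^k\otimes\mathbf b_h^k$ as $z\to\infty$. These limits are distinct unit vectors, so the columns are independent for large $z$. □

*Proof under* (9). Condition (9) can hold only if $M>49$. Let $p$ be the power of 2 with $\sqrt M/2<p\le\sqrt M$. Then $p$ is even and $p\le M/2$. The right-hand side of (8) is at least

$$\frac{IJ}{\sqrt2}\Big(1-\frac{\sqrt2}p\Big)\Big(1-\frac{2p}I\Big)\Big(1-\frac{2p}J\Big)\ \ge\ \frac{IJ}{\sqrt2}\Big(1-\frac{2\sqrt2+4}{\sqrt M}\Big).$$

Since $2\sqrt2+4<7$, condition (9) implies (8). □

**Table 1.** Values of $R$ up to which $\mathbf U$ is proved to have full column rank almost surely, compared with (A3).

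| $I=J$ | 10 | 100 | 1000 |
|---|---|---|---|
| Dastidar et al. (2025), general bound | 36 | 4851 | 498501 |
| Bound (7) | 46 | 4951 | 499501 |
| Bound (8) with $p=10$ | – | 5670 | 686070 |
| Largest $R$ allowed by (A3) | 64 | 7000 | 706400 |

## 4. Almost Sure Uniqueness of the Indscal Solution

When $\mathbf B=\mathbf A$, the implicit function theorem takes the place of formula (6).

**Theorem 3.** *Under* (B1) *and* (B2), *the Indscal solution is essentially unique with probability 1, even among unconstrained CP solutions, whenever*

$$R\le\max\{2I-2,\ I(I-1)/2\}. \tag{13}$$

*In particular, this holds under* (B1)–(B3).

*Proof.* Since $R\ge2$, either (13) or (B3) forces $I\ge2$. With probability 1, $k_A=\min(I,R)$. If $\mathbf d$ has $w\ge2$ nonzero elements, Sylvester's rank inequality gives

$$\operatorname{rank}\big(\mathbf A\operatorname{diag}(\mathbf d)\mathbf A^T\big)\ge2\min(I,w)-w.$$

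A violation of (4) thus requires $w>2I-2\ge I$, and then (13) gives $R\le I(I-1)/2$.

As in Section 2, we may assume that $d_1=1$ and that $\mathbf A_1$ and $\mathbf D_1$ are nonsingular. The violation takes the form

$$\mathbf A_1\mathbf D_1\mathbf A_1^T+\mathbf A_2\mathbf D_2\mathbf A_2^T-\lambda\,\mathbf x\mathbf x^T=\mathbf O,\qquad\|\mathbf x\|=1. \tag{14}$$

The derivative of the left-hand side with respect to $\mathbf A_1$ is $\mathbf E\mapsto\mathbf E\mathbf D_1\mathbf A_1^T+\mathbf A_1\mathbf D_1\mathbf E^T$. It maps onto the symmetric matrices, because $\mathbf D_1\mathbf A_1^T$ is nonsingular. Hence the solutions $(\mathbf A,\mathbf d,\lambda,\mathbf x)$ of (14), if any, form a manifold of dimension

$$IR+(R-1)+1+(I-1)-I(I+1)/2\ \le\ IR-1.$$

By Lemma 1(ii), the matrices $\mathbf A$ that occur form a null set. Lemma 2 gives uniqueness.

Finally, let $n=I(I-1)/2$. For $I\ge4$, (B3) gives $R(R-1)<n(n+1)$, so $R\le n$. For $I=2$ or $3$, it gives $R\le n+1=2I-2$. Thus (B3) implies (13). □

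## 5. Discussion

Theorems 1 and 3 give the uniqueness conclusions of Stegeman et al. (2006) without loss. The rank of $\mathbf U$ remains of interest because full column rank certifies uniqueness for a given solution and underlies the algorithm of De Lathauwer (2006).

We now explain why we do not regard the rank assertion as established. Stegeman et al. (2006) reduce it to full column rank of the matrix $\mathbf H$ in their equation (13). The null spaces of $\mathbf H$ and $\mathbf U$ have the same dimension, so this is an equivalent problem. Their last step appeals to two facts. One is that $\mathbf H$ is square or vertical. The other is that a certain block $\mathbf N_2$, taken from a basis of the linear relations among the $\mathbf b_g\wedge\mathbf b_h$, has no zero rows or columns.

These facts are not sufficient. Take $I=J=4$ and $R=9$, so that (A3) holds with equality. Let the first four columns of $\mathbf B$ form the identity matrix, and let $b_{kh}=k+h$ for $h=5,\dots,9$. The last five columns have nonzero elements, and their $2\times2$ minors $(k-l)(h-g)$ are nonzero. Hence $\mathbf N_2$ has the same zero pattern as for a random $\mathbf B$. However, the ten vectors $\mathbf b_g\wedge\mathbf b_h$ with $5\le g<h\le9$ are proportional. For every $\mathbf A$, ten columns of $\mathbf U$ therefore lie in a space of dimension six.

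This $\mathbf B$ belongs to a null set, so the example exposes a gap in the argument without refuting the assertion. The computations of Dastidar et al. (2025) support the assertion. A general proof for the values of $R$ between Theorem 2 and (A3) is still missing. The proportion of such values tends to zero as $\min(I,J)\to\infty$, but not when $J\ge3$ is fixed and only $I$ grows.
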